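# Sharp Error Bounds via Moment Matching for Kernel Approximation with an Estimated Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel can be approximated by its leading eigenfunctions under a distribution fitted to the data. Mukuta and Harada bounded the error of the resulting Gram matrix by the sum of the discarded eigenvalues plus the $L^1$ distance between the true and fitted densities. However, this distance does not decrease with the number of features, and in high dimension it typically makes the bound trivial. In this paper, we remove it. Under Poincaré inequalities, a model that matches the moments of order less than $m$ gives an error of order $N\lambda_D^{1-1/m}+\log N$, where $N$ is the sample size and $\lambda_D$ is the first discarded eigenvalue. The constant is dimension-free as long as $1/\lambda_D$ is polynomial in the effective dimension. For every log-concave distribution, $D$ features of a fitted Gaussian then attain the rate $D^{-2/3}$, or $D^{-3/4}$ under symmetry. We also show that no model determined by the same moments has a better exponent.

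## 1. Introduction

Explicit feature maps allow kernel methods to run on large datasets. For $N$ points and $D$ features, the standard bounds on the spectral error of the Gram matrix are, up to logarithms, $ND^{-1/2}$ for random Fourier features [11] and $ND^{-1}$ for the Nyström method [15]. The latter needs about $D^2$ operations per point.

Mukuta and Harada [14] proposed fitting a density $q$ to the true density $p$ and using the leading eigenfunctions of the kernel under $q$. If $k(x,x)\le\kappa$ and the eigenvalues are $\lambda_0\ge\lambda_1\ge\cdots$, their Theorem 3.1 states that

$$E\|K_{\rm true}-K_{\rm app}\|_2\le N\Big(\sum_{\ell\ge D}\lambda_\ell+\kappa\|p-q\|_{L^1}\Big).\tag{1}$$

Their high-probability bound has the further term $\kappa\sqrt{(N/2)\log(1/\delta)}$.

However, (1) is useful only if the model is nearly correct. Suppose that the data have $d$ i.i.d. standardized non-Gaussian coordinates and $q=\mathcal N(0,I)$. Then $\|p-q\|_{L^1}\to2$ as $d\to\infty$, and (1) exceeds the trivial bound $N\kappa$ for every $D$. The experiments in [14] nevertheless show small errors on uniform data, Laplace data and image features.

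In this paper, we prove that agreement of a few moments can replace closeness of the densities. Some assumption beyond those of (1) is necessary (Section 3.1). Ours cover all log-concave data and all shift-invariant kernels with a log-concave spectral density, at the usual bandwidth. The paper makes four contributions.

- We prove a dimension-free bound with exponent $1-1/m$ that contains neither a distance between densities nor a sum of eigenvalues (Theorem 3.1).
- We derive the rates $D^{-2/3}$ and $D^{-3/4}$ for log-concave data with estimated mean and covariance, and we extend the bound to mixtures (Corollaries 3.1 and 3.2).
- For the Gaussian kernel and sub-Gaussian data, we give a bound that also covers low dimension and arbitrarily large $D$ (Theorem 3.2).
- We prove that the exponent $1-1/m$ is optimal (Theorem 4.1).

## 2. Related work

### 2.1. Truncated Mercer expansions

Braun [5] and Daskalakis *et al.* [6] analyzed truncation under the true distribution. Operator concentration inequalities [17, 13] replace the eigenvalue sum in (1) by a multiple of $\lambda_D$ and reduce the fluctuation term to a logarithm. We record this standard consequence in Lemma 3.1. It leaves the $L^1$ term in place. Karkada *et al.* [9] observed that Hermite eigensystems computed from the covariance describe kernels on image data well, and proved this for Gaussian data in wide-kernel limits.

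### 2.2. Change of distribution

Results on covariate shift compare $L^2(p)$ and $L^2(q)$ through the density ratio or its moments [12]. Kalavasis *et al.* [8] compared norms of polynomials using the inverse ratio, or the ratios to a common log-concave density. For different product distributions, the ratio in either direction grows exponentially with $d$. We assume no bound on any density ratio.

### 2.3. Poincaré inequalities

**Definition 2.1.** *A distribution $\nu$ on $\mathbb R^d$ has Poincaré constant at most $L$ if $\operatorname{Var}_\nu F\le L\,E_\nu|\nabla F|^2$ for all locally Lipschitz $F$.*

Such a distribution has exponential concentration [2, Section 4.4]:

$$\|F-E_\nu F\|_{L^r(\nu)}\le Cr\sqrt L\,\operatorname{Lip}(F)\qquad(r\ge1).\tag{2}$$

Throughout, $C$ denotes a universal constant that may change between occurrences. The Kannan–Lovász–Simonovits conjecture was recently resolved as follows.

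**Theorem 2.1** (see [4, 3]). *A log-concave distribution with covariance $\Sigma$ has Poincaré constant at most $C\|\Sigma\|_2$.*

We use this theorem only to verify our assumptions for log-concave distributions.

Our proof uses Appell polynomials [1]. Bounding them by repeated use of the Poincaré inequality is a known technique [10], and Appell and cumulant estimates are central to [3, 4]. Fathi [7] combined Poincaré inequalities with moment matching in the central limit theorem. Our new step is an interpolation inequality between the two $L^2$ norms and the norm of the kernel, with the optimal exponent.

## 3. Proposed bounds

### 3.1. Approximation method

Let $k$ be a continuous positive definite kernel on $\mathbb R^d$ with $k(x,x)\le\kappa$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Write $k_x=k(x,\cdot)$ and $\|f\|_\nu=\|f\|_{L^2(\nu)}$.

Let $(\lambda_\ell,\psi_\ell)$ be the eigensystem of $k$ under $q$. The features $\sqrt{\lambda_\ell}\psi_\ell$, $\ell<D$, are orthonormal in $\mathcal H$. Let $V$ be their span and $Q$ the projection onto $V^\perp$. The points $x_1,\dots,x_N$ are i.i.d. from $p$ and independent of the data used to fit $q$. Then $K_{\rm true}-K_{\rm app}$ is the Gram matrix of the vectors $Qk_{x_i}$. Define

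$$\varepsilon=\varepsilon(p,V)=\sup\{\|f\|_p^2:\ f\perp V,\ \|f\|_{\mathcal H}\le1\}.$$

The features are the leading eigenvectors of $E_q[k_x\otimes k_x]$, whose trace is at most $\kappa$. Hence every $f$ in this supremum satisfies

$$\|f\|_q^2\le\lambda_D\le\kappa/(D+1).\tag{3}$$

**Lemma 3.1.** *We have $N\varepsilon\le E\|K_{\rm true}-K_{\rm app}\|_2\le2N\varepsilon+\kappa\log(3N)$. With probability at least $1-\delta$, the norm is at most $2N\varepsilon+\kappa\log(3N/\delta)$.*

*Proof.* Scale so that $\kappa=1$. Put $Z_i=Qk_{x_i}\otimes Qk_{x_i}$, $S=\sum_iZ_i$ and $\bar Z=EZ_i$. Then $\|S\|=\|K_{\rm true}-K_{\rm app}\|_2$, $\|\bar Z\|=\varepsilon$ and $\operatorname{tr}\bar Z\le1$. Jensen's inequality gives the lower bound.

In finite dimension, $E\operatorname{tr}e^S\le\operatorname{tr}\exp(\sum_i\log Ee^{Z_i})$ [17, Lemma 3.4]. Since $e^{Z_i}\preceq I+2Z_i$, we obtain

$$Ee^{\|S\|}\le1+\operatorname{tr}(e^{2N\bar Z}-I)\le3Ne^{2N\varepsilon}.$$

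Compression to increasing finite-dimensional subspaces extends this to $\mathcal H$. Jensen's and Markov's inequalities give the upper bounds. □

Because $0\le f^2\le\kappa$, we always have $\varepsilon\le\lambda_D+\frac\kappa2\|p-q\|_{L^1}$.

Without assumptions on $p$, the $L^1$ term is unavoidable even when $k$ and $q$ are Gaussian. Move mass $\eta$ of $q$ into a small ball around a distant point $y$. The function $f=Qk_y$ has $f(y)\to1$ as $|y|\to\infty$. Thus, for any $D$, we can make $\varepsilon\ge\eta-o(1)$ with $\|p-q\|_{L^1}\le2\eta$.

### 3.2. Analysis of the approximation error

We consider kernels

$$k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\,d\mu(\omega),$$

where $\mu$ is a symmetric distribution with Poincaré constant at most $2b$. Thus $\kappa=1$. The Gaussian kernel $e^{-b|x-y|^2}$ is an example. By Theorem 2.1, any symmetric log-concave $\mu$ is allowed, with $2b=C\|\operatorname{Cov}\mu\|_2$.

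The model $q$ is a Gaussian with covariance $\Sigma\succ0$ or, more generally, the convolution of $\mathcal N(0,\Sigma)$ with another distribution. Let $\bar x$ be its mean. We call $z=\Sigma^{-1/2}(x-\bar x)$ the whitened input, and we assume

$$\beta:=2b\|\Sigma\|_2\le1.$$

At the usual bandwidth $2b\operatorname{tr}\Sigma=1$, the number $1/\beta$ is the effective dimension $\operatorname{tr}\Sigma/\|\Sigma\|_2$.

The cumulant tensors $c_j(\nu)$ are defined by $\log M_\nu(u)=\sum_{j\ge1}c_j(\nu)\cdot u^{\otimes j}/j!$, where $M_\nu(u)=E_\nu e^{u\cdot z}$.

**Definition 3.1.** *For an integer $m\ge2$ and $L\ge2$, the pair $(p,q)$ is $(m,L)$-admissible if:*

- (A1) *$2b\operatorname{tr}\Sigma\le L$ and $E_qk(x,\bar x)\ge1/L$;*
- (A2) *both whitened distributions have Poincaré constant at most $L$;*
- (A3) *for each $1\le j<m$, their $j$-th cumulant tensors differ by at most $L$ in Hilbert–Schmidt norm.*

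Condition (A3) holds in particular if the moments of order less than $m$ agree. For Gaussian $q$, Jensen's inequality gives $E_qk(x,\bar x)=\int e^{-\omega\cdot\Sigma\omega/2}d\mu\ge e^{-b\operatorname{tr}\Sigma}$, so (A1) only asks that $b\operatorname{tr}\Sigma$ be bounded.

**Theorem 3.1.** *Let $(p,q)$ be $(m,L)$-admissible and let $n\ge1$ be any integer. Every $f$ with $\|f\|_{\mathcal H}\le1$ satisfies*

$$\|f\|_p^2\le(Ln)^{Cn}\big(\|f\|_q^2+\beta^n\big)^{1-1/m}.\tag{4}$$

*Consequently, for all $N$ and $D$,*

$$E\|K_{\rm true}-K_{\rm app}\|_2\le(Ln)^{Cn}N(\lambda_D+\beta^n)^{1-1/m}+\log(3N).\tag{5}$$

*With probability at least $1-\delta$, the norm obeys the same bound with $\log(3N/\delta)$ in place of $\log(3N)$.*

The integer $n$ is a free parameter. By (3), the first term of (5) is at most $(Ln)^{Cn}ND^{-(1-1/m)}$ whenever $D\le\beta^{-n}$. If $\beta\to0$, $D\ge1/\beta$ and $L\log D=\beta^{-o(1)}$, the least such $n$ gives $(Ln)^{Cn}=D^{o(1)}$.

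*Proof.* We work in whitened coordinates along the eigenvectors of $\Sigma$, keeping the names $p,q,\mu$. Let $\beta_i$ be the eigenvalues of $2b\Sigma$ and $B=\operatorname{diag}(\beta_i)$. Thus $\beta_i\le\beta\le1$ and $\sum_i\beta_i\le L$. Put $J=2n$, and write $X\lesssim Y$ for $X\le(Ln)^{Cn}Y$. Functions may be complex-valued.

For a tensor $T$ of order $j$ and a real number $s$, define

$$|T|_s^2=\sum_{i_1,\dots,i_j}(\beta_{i_1}\cdots\beta_{i_j})^s\,|T_{i_1\dots i_j}|^2.$$

Contracting a tensor $S$ against some of the indices of $T$ gives $|S\cdot T|_{-s}\le|S|_s|T|_{-s}$, by the Cauchy–Schwarz inequality.

Applying (A2) repeatedly to the entries of the derivatives of $F$ gives

$$\|F\|_\nu^2\le\sum_{l<j}L^l|E_\nu\nabla^lF|_0^2+L^jE_\nu|\nabla^jF|_0^2\qquad(\nu=p,q).\tag{6}$$

In the new coordinates, the assumption on $\mu$ reads $\operatorname{Var}_\mu F\le E_\mu|\nabla F|_1^2$. Hence

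$$\|F\|_\mu^2\le E_\mu|\nabla^jF|_1^2\qquad\text{if }E_\mu\nabla^lF=0\text{ for all }l<j.\tag{7}$$

*Step 1: weighted cumulants.* For a symmetric tensor $T$ of order $j$, let $A_T^\nu$ be the unique polynomial with $\nabla^jA_T^\nu=T$ and $E_\nu\nabla^lA_T^\nu=0$ for $l<j$. It is linear in $T$. These Appell polynomials have the generating function

$$e^{u\cdot z}/M_\nu(u)=\sum_{j\ge0}A^\nu_{u^{\otimes j}}(z),$$

because the $l$-th derivative in $z$ of the left side has mean $u^{\otimes l}$. Multiply by $z_i$ and take expectations. The left side becomes $\partial_i\log M_\nu(u)$. Comparing degrees, we obtain

$$c_j(\nu)(e_i,\cdot)\cdot T=(j-1)!\,E_\nu[z_iA_T^\nu]$$

for every symmetric $T$ of order $j-1$.

Let $j\ge2$ and $\nu\in\{p,q\}$. Then $A_T^\nu$ is centered, $\operatorname{Var}_\nu z_i\le L$, and (6) gives $\|A_T^\nu\|_\nu\le L^{(j-1)/2}|T|_0$. Therefore $|c_j(\nu)(e_i,\cdot)|_0\le(j-1)!L^{j/2}$. The arithmetic–geometric mean inequality and the symmetry of $c_j$ give

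$$|c_j(\nu)|_s^2\le\sum_i\beta_i^{sj}\,|c_j(\nu)(e_i,\cdot)|_0^2.$$

If $sj\ge1$, then $\sum_i\beta_i^{sj}\le L$, so

$$|c_j(\nu)|_s\le\tfrac12\,j!\,L^j\qquad(j\ge2,\ sj\ge1).\tag{8}$$

*Step 2: changing the distribution.* For a polynomial $g$ of degree at most $J$, set

$$[g]_{\nu,s}=\max_{0\le j\le J}|E_\nu\nabla^jg|_{-s}.$$

Let $\Delta_j=(c_j(\nu)-c_j(\nu'))/j!$. We claim that

$$|\Delta_j|_s\le L^j\ \ (1\le j\le J)\quad\Longrightarrow\quad[g]_{\nu,s}\le(2L)^J[g]_{\nu',s}.\tag{9}$$

Indeed, $E_\nu g=(M_\nu(\nabla)g)(0)$ and $M_\nu(u)=M_{\nu'}(u)\exp(\sum_j\Delta_j\cdot u^{\otimes j})$. This yields the finite Edgeworth expansion

$$E_\nu\nabla^lg=\sum_{r\ge0}\frac1{r!}\sum_{j_1,\dots,j_r\ge1}(\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_r})\cdot E_{\nu'}\nabla^{l+j_1+\dots+j_r}g.$$

Only sequences with sum at most $J$ contribute, and there are $2^J$ of them. Each term has $|\cdot|_{-s}$ norm at most $L^J[g]_{\nu',s}$. This proves (9).

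We apply (9) twice. For $q$ and the point mass $\delta_0$, its hypothesis holds with $s=1$, by (8) and $c_1(q)=0$. For $p$ and $q$, it holds with $s=1/m$, by (A3) when $j<m$ and by (8) when $j\ge m$. Thus

$$[g]_{q,1}\lesssim[g]_{\delta_0,1},\qquad[g]_{p,1/m}\lesssim[g]_{q,1/m}.\tag{10}$$

*Step 3: interpolation for polynomials.* For a standard Gaussian $G$, the Hermite expansion gives

$$E|g(y+G)|^2=\sum_j|E\nabla^jg(y+G)|_0^2/j!.$$

The distribution $q$ is a mixture of such translates, so Jensen's inequality gives $[g]_{q,0}\le\sqrt{J!}\,\|g\|_q$. Hölder's inequality gives $|T|_{-1/m}\le|T|_0^{1-1/m}|T|_{-1}^{1/m}$. Combining these facts with (6), (10) and $|T|_0\le|T|_{-1/m}$, we obtain

$$\|g\|_p\lesssim[g]_{p,1/m}\lesssim[g]_{q,0}^{1-1/m}[g]_{q,1}^{1/m}\lesssim\|g\|_q^{1-1/m}[g]_{\delta_0,1}^{1/m}.\tag{11}$$

*Step 4: reduction to a polynomial.* A function in the unit ball of $\mathcal H$ has the form $f(z)=\int a(\omega)e^{\mathrm i\omega\cdot z}d\mu$ with $\|a\|_\mu\le1$. Define

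$$\phi(z)=\int e^{\mathrm i\omega\cdot z}d\mu,\qquad g(z)=\sum_{j<J}\mathrm i^j\int a\,A^\mu_{z^{\otimes j}}\,d\mu.$$

By (7), $\|A_T^\mu\|_\mu\le|T|_1$. By duality, $g(z)=\sum_{j<J}G_j\cdot z^{\otimes j}$ with symmetric tensors satisfying $|G_j|_{-1}\le1$. Hence

$$[g]_{\delta_0,1}\le J!,\qquad|g(z)|\le\sum_{j<J}|B^{1/2}z|^j.\tag{12}$$

Let $\nu\in\{p,q\}$. Its mean has norm at most $L$, and its covariance is at most $LI$. By (2), for every matrix $W$,

$$\big\||Wz|\big\|_{L^r(\nu)}\le CrL\|W\|_{\rm HS}.\tag{13}$$

We have $f(z)-\phi(z)g(z)=\int aR_z\,d\mu$, where

$$R_z(\omega)=e^{\mathrm i\omega\cdot z}-\phi(z)\sum_{j<J}\mathrm i^jA^\mu_{z^{\otimes j}}(\omega).$$

By construction, $E_\mu\nabla_\omega^lR_z=0$ for $l<J$, and $\nabla_\omega^JR_z=(\mathrm iz)^{\otimes J}e^{\mathrm i\omega\cdot z}$.

Take $h$ with $\|h\|_\nu\le1$ and apply (7) to $F(\omega)=E_\nu[h(z)R_z(\omega)]$. Differentiation under the expectation is valid because $\nu$ has all moments. With $z,z'$ independent from $\nu$,

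$$\begin{aligned}|E_\nu[h(f-\phi g)]|^2\le\|F\|_\mu^2&\le\sup_\omega E\big[h(z)\overline{h(z')}e^{\mathrm i\omega\cdot(z-z')}(z\cdot Bz')^J\big]\\&\le\big(E(z\cdot Bz')^{2J}\big)^{1/2}\le(CJL)^{2J}\|B\|_{\rm HS}^J.\end{aligned}$$

The last step applies (13) first to $z$ and then to $z'$. Since $\|B\|_{\rm HS}^2\le L\beta$ and $J=2n$,

$$\|f-\phi g\|_\nu^2\lesssim\beta^n\qquad(\nu=p,q).\tag{14}$$

*Step 5: removing the factor $\phi$.* We have $|\phi|\le1$. Also, $\phi$ is $\sqrt\beta$-Lipschitz, because $E_\mu(v\cdot\omega)^2\le\beta|v|^2$. By (A1), $E_q\phi\ge1/L$. Markov's inequality and (2) with $r=4n$ therefore give $q\{\phi<1/(2L)\}\lesssim\beta^{2n}$. By (12) and (13), $\|g\|_{L^4(q)}\lesssim1$. Together with (14), this yields

$$\|g\|_q^2\le4L^2\|\phi g\|_q^2+\|g\|_{L^4(q)}^2\,q\{\phi<1/(2L)\}^{1/2}\lesssim\|f\|_q^2+\beta^n.$$

Finally, (14), (11) and (12) give

$$\|f\|_p^2\lesssim\|g\|_p^2+\beta^n\lesssim(\|f\|_q^2+\beta^n)^{1-1/m}.$$

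This is (4). The Gram matrix bounds follow from (3) and Lemma 3.1. □

### 3.3. Gaussian case

We now fit a Gaussian to a finite training sample, as in [14].

**Corollary 3.1.** *Let $p$ be any log-concave density, with covariance $\Sigma_p$. Suppose that $2b\operatorname{tr}\Sigma_p\le\tau$ and $\beta_p:=2b\|\Sigma_p\|_2\le1/2$. Let $q$ be the Gaussian with the mean and covariance of $M\ge Cd^2/\delta$ independent training points. With probability at least $1-\delta$ over these points, for all $N$, $n$ and $1\le D\le\beta_p^{-n}$,*

$$E\|K_{\rm true}-K_{\rm app}\|_2\le C_{n,\tau}\,ND^{-2/3}+\log(3N),$$

*where $C_{n,\tau}$ depends only on $n$ and $\tau$. If the third central moments of $p$ vanish, $2/3$ can be replaced by $3/4$.*

*Proof.* Use coordinates $y$ in which $p$ has mean zero and identity covariance. Theorem 2.1 gives $\operatorname{Var}(y_iy_j)\le C$. So the sample second-moment matrix has expected squared Hilbert–Schmidt error at most $Cd^2/M$, and the sample mean $\hat y$ has $E|\hat y|^2=d/M$. By Markov's inequality, with probability at least $1-\delta$, we have $|\hat y|\le1/2$ and the sample covariance satisfies $\|\hat\Sigma-I\|_{\rm HS}\le1/2$.

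Up to a rotation, the whitened input is $\hat\Sigma^{-1/2}(y-\hat y)$. Its mean has norm at most $1$, its covariance is within $1$ of $I$ in Hilbert–Schmidt norm, and its Poincaré constant is at most $C$. Moreover, $\Sigma\preceq\frac32\Sigma_p$, so $\beta\le\frac32\beta_p$. The pair is therefore $(3,L)$-admissible with $L$ depending only on $\tau$. It is $(4,L)$-admissible if the third central moments vanish. Now apply (3) and (5). □

For the Gaussian kernel, the eigensystem is a product of one-dimensional systems [18]. In the $i$-th whitened coordinate, put $s_i=\sqrt{1+4\beta_i}$ and $\rho_i=(s_i-1)/(s_i+1)$. The eigenvalues and eigenfunctions are

$$(1-\rho_i)\rho_i^j,\qquad s_i^{1/4}e^{-(s_i-1)z_i^2/4}h_j(\sqrt{s_i}z_i),\tag{15}$$

where the $h_j$ are the orthonormal Hermite polynomials for $\mathcal N(0,1)$.

The retained multi-indices form a downward closed set. Each feature after the first is thus an earlier feature times one univariate factor, and all $D$ features cost $O(d^2+D)$ operations per point. For $N$ polynomial in $1/\beta_p$, the error $O(\sqrt N)$ sought in [14] is reached with $O(d^2+N^{3/4})$ operations per point, or $O(d^2+N^{2/3})$ for symmetric data. The two standard guarantees quoted in Section 1 each require at least order $N$ operations.

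Theorem 3.1 is informative when $\beta$ is small. The next result needs neither $\beta\le1$ nor a Poincaré inequality.

**Theorem 3.2.** *Let $k(x,y)=e^{-b|x-y|^2}$ and $q=\mathcal N(\bar x,\Sigma)$. Suppose that $E_pe^{u\cdot(x-\bar x)}\le e^{u\cdot\Sigma u/2}$ for all $u$. Then, for all $D$ and $0<\theta\le1$,*

$$\varepsilon\le\lambda_D^{1-\theta}\prod_{i=1}^ds_i^{1/2}(1-\rho_i^{2\theta})^{-3/2}.\tag{16}$$

*In particular, $\varepsilon\le e^{5b\operatorname{tr}\Sigma}\lambda_D^{1/2}$. For fixed $d,b,\Sigma$, we have $\varepsilon=O(\lambda_D\log^{3d/2}(e/\lambda_D))$.*

*Proof.* Let $k_\theta(x,y)=\sum_\ell\lambda_\ell^\theta\psi_\ell(x)\psi_\ell(y)$. The number $\varepsilon$ is the norm of the integral operator of the discarded kernel on $L^2(p)$. That kernel is dominated by $\lambda_D^{1-\theta}k_\theta$ in the positive semidefinite order. Bounding the operator norm by the Hilbert–Schmidt norm gives $\varepsilon\le\lambda_D^{1-\theta}(E_{p\otimes p}k_\theta^2)^{1/2}$.

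Mehler's formula states that

$$\sum_jr^jh_j(u)h_j(v)=(1-r^2)^{-1/2}\exp\frac{2ruv-r^2(u^2+v^2)}{2(1-r^2)}.$$

Put $r_i=\rho_i^\theta$. Using (15) and $z_i^2+z_i'^2\ge2z_iz_i'$, we obtain

$$k_\theta(z,z')^2\le\prod_i\frac{s_i}{1-r_i^2}\,e^{t_iz_iz_i'},\qquad t_i=1-s_i\frac{1-r_i}{1+r_i}.$$

Since $r_i\ge\rho_i$ and $s_i\ge1$, we have $0\le t_i\le2r_i/(1+r_i)$. For an independent standard Gaussian $G$, two applications of the hypothesis give

$$Ee^{\sum t_iz_iz_i'}\le Ee^{\sum t_i^2z_i^2/2}=Ee^{\sum t_iz_iG_i}\le Ee^{\sum t_i^2G_i^2/2}=\prod_i(1-t_i^2)^{-1/2}.$$

Furthermore,

$$1-t_i^2\ge\frac{(1-r_i)(1+3r_i)}{(1+r_i)^2}\ge(1-r_i^2)^4,$$

because $(1+r)^3\le(1+3r)(1+3r^2)$ and $(1+3r^2)(1-r^2)^3\le1$. This proves (16).

For the first special case, take $\theta=1/2$ and use $s_i^{1/2}\le e^{\beta_i}$ and $(1-\rho_i)^{-1}\le e^{\beta_i}$. For the second, take $\theta=1/\log(e/\lambda_D)$. □

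Uniform data on a box satisfy the hypothesis with their own mean and covariance, since $\sinh(u)/u\le e^{u^2/6}$. In fixed dimension, $\varepsilon$ for such data is thus within a logarithmic factor of the value $\lambda_D$ that it takes when $p=q$.

### 3.4. Gaussian mixture case

Multimodal data may have a large Poincaré constant. It suffices to check the assumptions on each component.

**Corollary 3.2.** *Let $p=\sum_t\gamma_tp_t$ and $q=\sum_t\gamma'_tq_t$ be mixtures with $\gamma_t\le L\gamma'_t$. Suppose that each pair $(p_t,q_t)$ is $(m,L)$-admissible, with $2b\|\Sigma_t\|_2\le\beta\le1$. Then the conclusions of Theorem 3.1 hold, whatever the number and positions of the components.*

*Proof.* Apply (4) to each pair. By concavity,

$$\|f\|_p^2\le(Ln)^{Cn}\Big(\sum_t\gamma_t\|f\|_{q_t}^2+\beta^n\Big)^{1-1/m}\le(Ln)^{Cn}\big(L\|f\|_q^2+\beta^n\big)^{1-1/m}.$$

Now use (3) and Lemma 3.1. □

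This statement concerns the exact eigenfunctions under $q$. It does not cover the componentwise substitute in [14, Section 3.4].

## 4. Optimality of the exponent

The following lower bound applies to every subspace $V\subset\mathcal H$, and hence to the features of every model $q$.

**Theorem 4.1.** *Fix integers $m\ge3$ and $l\ge1$, and put $n=lm$. There is $c=c(m,l)>0$ such that the following holds for every large even $d$ and the kernel $k(x,y)=e^{-|x-y|^2/(2d)}$.*

*There is a log-concave density $p$, symmetric if $m$ is even, whose Poincaré constant is at most $2$ and whose moments of order less than $m$ are those of $\mathcal N(0,I)$. For every subspace $V\subset\mathcal H$ of dimension at most $cd^n$, some orthogonal image $p_U$ of $p$ satisfies*

$$\varepsilon(p_U,V)\ge c\,d^{-n(1-1/m)}.$$

*Proof.* Let $\varphi$ be the standard normal density, and let $\chi\ge0$ be a nonzero, even, smooth function with compact support. For small $\eta>0$, the function $\nu=\varphi+\eta\chi^{(m)}$ is a positive density with $-(\log\nu)''\ge1/2$. Integration by parts shows that its moments agree with those of $\varphi$ below order $m$ and differ at order $m$.

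Let $p$ have independent coordinates, with density $\nu$ in the odd positions and $\varphi$ in the even positions. Its potential has Hessian at least $I/2$, so its Poincaré constant is at most $2$ by the Brascamp–Lieb inequality [2].

Put $w(x)=e^{-|x|^2/(2d)}$. The functions $w(x)x^\alpha/\sqrt{\alpha!\,d^{|\alpha|}}$ form an orthonormal basis of $\mathcal H$ [16]. Let $\mathcal W\subset\mathcal H$ consist of the products of $w$ with homogeneous harmonic polynomials of degree $n$. The orthogonal group acts on $\mathcal H$ by isometries and acts irreducibly on $\mathcal W$. Also, $\dim\mathcal W\sim d^n/n!$.

Let $\xi\in\mathcal W$ represent the functional $f\mapsto E_pf$ on $\mathcal W$. To bound its norm from below, define

$$y_a=\operatorname{Re}(x_{2a-1}+\mathrm ix_{2a})^m,\qquad Y=\sum_{S\subset\{1,\dots,d/2\},\ |S|=l}\ \prod_{a\in S}y_a.$$

The factors are harmonic in disjoint variables, so $wY\in\mathcal W$. Different sets $S$ contribute different monomials. Therefore

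$$\|wY\|_{\mathcal H}^2=\binom{d/2}{l}(2^{m-1}m!)^ld^n,\qquad E_p[wY]=\binom{d/2}{l}u_d^{\,l}v_d^{\,d/2-l},$$

where

$$u_d=E_p\big[y_1e^{-(x_1^2+x_2^2)/(2d)}\big],\qquad v_d=E_p\,e^{-(x_1^2+x_2^2)/(2d)}.$$

Jensen's inequality gives $v_d\ge e^{-1/d}$. Moreover, $u_d\to E_py_1\ne0$, because $y_1$ has Gaussian mean zero and only its monomial $x_1^m$ has a different mean under $p$. Thus, for some $c'=c'(m,l)>0$,

$$\|\xi\|_{\mathcal H}^2\ge\frac{(E_p[wY])^2}{\|wY\|_{\mathcal H}^2}\ge c'd^{\,l-n}.$$

For small $c$, the space $V'=\mathcal W\cap V^\perp$ has at least half the dimension of $\mathcal W$. The functional $E_{p_U}$ is represented on $\mathcal W$ by $U\xi$. For a Haar-distributed $U$, Schur's lemma gives

$$E_U\|P_{V'}U\xi\|_{\mathcal H}^2=\frac{\dim V'}{\dim\mathcal W}\|\xi\|_{\mathcal H}^2\ge\tfrac12c'd^{\,l-n},$$

where $P_{V'}$ is the projection onto $V'$. Hence there are a matrix $U$ and a unit vector $f\perp V$ with $\|f\|_{p_U}^2\ge(E_{p_U}f)^2\ge\frac12c'd^{\,l-n}$. □

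Every pair $(p_U,\mathcal N(0,I))$ is $(m,2)$-admissible with $\beta=1/d$. At $D=\lfloor cd^n\rfloor$, Lemma 3.1 and Theorems 3.1 and 4.1 therefore give

$$c_1ND^{-(1-1/m)}\le\sup_UE\|K_{\rm true}-K_{\rm app}\|_2\le c_2ND^{-(1-1/m)}+\log(3N),$$

with positive constants depending only on $m$ and $l$. All the $p_U$ have the same moments of order less than $m$. So no model determined by those moments, Gaussian or otherwise, improves the exponent. In particular, $2/3$ is optimal for log-concave data and $3/4$ is optimal for symmetric log-concave data.

## 5. Conclusion

We showed that eigenfunction features can be accurate even when the fitted distribution is almost singular to the true one. Under Poincaré inequalities, the eigenvalue sum and the $L^1$ distance in (1) are replaced by a power of a single eigenvalue. The exponent is determined by the first unmatched moment, and it is optimal.

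Two questions remain. The first concerns kernels whose spectral measure lacks a suitable Poincaré inequality, such as the Matérn kernels, to which Step 4 does not apply. The second is the best constant in Theorem 3.1. We have not optimized the factor $(Ln)^{Cn}$, so the theorem identifies rates and does not give numerically tight estimates in moderate dimension.
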